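# Barycentric Formation Control with Local Gains under Arbitrary Switching: The Connectivity Threshold Is Linear in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $n$ planar agents that must reach a formation, up to translation, rotation, and scale, without communication or a common orientation. The sensing graph switches arbitrarily, with no minimum dwell time. Each agent uses a memoryless linear law whose gains depend only on its own current neighbor set, and every copy of the formation is an equilibrium. For every formation of distinct points, we determine up to a constant factor the least $k$ for which one such law works on all $k$-connected graphs: it lies between $n/125000$ and $5n/6$. The lower bound allows arbitrary gains, and it also rules out local exponential stabilization by continuously differentiable nonlinear laws with the same information and equilibria. The upper bound comes from an explicit weighted least-squares law, which converges exponentially when each agent misses fewer than $n/6$ of the others at each instant. We also show that a known nominal graph removes the need for dense sensing. For $1\le f\le n/100$, a designed graph of degree $O(f)$ tolerates $f$ missing links per agent, with a convergence rate independent of $n$ and of the formation.

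**Index Terms**—Multi-agent systems, formation control, complex Laplacian, switching topology, joint stabilization.

## I. Introduction

Barycentric-coordinate-based (BCB) control, also called complex Laplacian control, steers a team to a planar shape using relative positions measured in unaligned frames [1]–[3]. The agents exchange no messages. Their gains, however, are computed in advance for a particular sensing graph.

Sensing graphs change, for instance through occlusion. An agent that does not communicate notices only the changes in its own neighbor set, so its gains must be a function of that set. Fathian, Safaoui, Summers, and Gans [1, Sec. VII-B] impose this requirement in a semidefinite program (SDP) over a given list of graphs. They observe that stabilizing several graphs jointly often takes more sensing than stabilizing each one, but do not determine how much more.

For agents that share an orientation and a unit of length, no extra sensing is needed. A single consensus rule then works under arbitrary switching among all connected graphs [5], [6]. One might hope for a BCB counterpart in which "connected" is replaced by "$k$-connected" for some constant $k$. We prove that there is none. For every formation, the required connectivity is proportional to the size of the team.

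### A. Related Work and Contributions

For a generic formation and a fixed, known graph, 2-connectivity suffices for BCB control [2], [3]. The closest work on switching is [1] and its predecessor [4]. These papers give a design procedure and a sufficient condition for a specified list of graphs. Proposition 1 below shows that the symmetric gains used in [1] cannot handle even the complete graph with one arbitrary link missing. Recent frame-free controllers work on any fixed tree, but neighbors must exchange scalars [7], [8]. Belabbas [9] proved an impossibility result of a different kind, for a fixed four-agent directed formation whose agents have partial knowledge of the target. Our agents know the whole target and lack only the graph. We know of no earlier connectivity lower bound for this problem that grows with $n$.

Our controller combines two known ideas. The first is to fit the desired shape to measured positions, as done for formation stabilization in [10] and for reconstructing lost measurements in [11]. The second is the radial isotropic position of Forster [12], which here coincides with the conformal barycenter of Douady and Earle [13].

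For memoryless linear laws with gains set by the current neighbor set, and for every scale-free planar formation of distinct points, the contributions are:

- An impossibility theorem: no such law converges under arbitrary switching among all $k$-connected undirected graphs if $k\le n/125000$. If heading errors up to $\eta<\pi/2$ radians must also be tolerated, the same holds for $k\le\eta n/35$.
- An explicit law that converges exponentially when each agent misses fewer than $n/6$ of the others. It needs neither a list of graphs nor an SDP.
- Designed sensing graphs of degree $O(f)$ that tolerate $f\le n/100$ missing links per agent at a uniform rate.

We also treat chains of integrators and smooth nonlinear laws. The constants are not optimized, and the first lower bound is informative only for very large teams. Collisions and input saturation are not considered.

### B. Paper Organization

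Section II states the problem and the main theorem. Section III presents the controller, and Section IV proves the lower bound. Section V contains the extensions.

## II. Notation and Assumptions

We identify the plane with $\mathbb C$. We write $\mathbb S$ for the unit circle and $\langle a,b\rangle=\operatorname{Re}(a^*b)$ for the real inner product. The agents $\mathcal V=\{1,\dots,n\}$, $n\ge3$, have positions $q_i\in\mathbb C$ and dynamics $\dot q_i=u_i$.

The desired formation is a vector $z\in\mathbb C^n$ with distinct entries. No genericity is assumed. As in [1], the goal is convergence to
$$\mathcal F=\{\alpha\mathbf 1+\beta z:\ \alpha,\beta\in\mathbb C\}.$$
Translating or rescaling $z$ does not change $\mathcal F$.

Let $\mathcal N_i$ be the set of agents that $i$ currently senses. A *local law* assigns a real-linear map $B^S_{ij}:\mathbb C\to\mathbb C$ to every agent $i$, set $S\subseteq\mathcal V\setminus\{i\}$, and $j\in S$. The control is
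$$u_i=\sum_{j\in\mathcal N_i}B^{\mathcal N_i}_{ij}(q_j-q_i).\tag{1}$$
We require every point of $\mathcal F$ to be an equilibrium, that is,
$$\sum_{j\in S}B^S_{ij}\big(w(z_j-z_i)\big)=0\qquad\text{for all }w\in\mathbb C.\tag{2}$$
Gains for neighbor sets that never occur can be set to zero, so imposing (2) for all $S$ loses no generality. The gains may depend on $z$ and on the agents' labels in any way. We write $\dot q=A_Gq$ for the closed loop on a graph $G$.

In BCB control each $B^S_{ij}$ is multiplication by a complex number. Such a law can be run in unaligned frames of the same handedness. Our controllers have this form, while our lower bounds allow arbitrary real $2\times2$ gains.

A *switching signal* is a piecewise constant function of time with finitely many switches in each bounded interval. A local law *jointly stabilizes* a family of graphs if $\operatorname{dist}(q(t),\mathcal F)\to0$ for every initial state and every switching signal with values in the family.

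An undirected graph on more than $k$ vertices is *$k$-connected* if it stays connected after any set of fewer than $k$ vertices is deleted. Let $\kappa(z)$ be the least $k\ge1$ for which some local law jointly stabilizes all $k$-connected graphs on $\mathcal V$.

**Theorem 1.** *For every $n\ge3$ and every $z\in\mathbb C^n$ with distinct entries,*
$$\frac{n}{125000}<\kappa(z)\le\frac{5n}{6}.$$

The upper and lower bounds follow from Theorems 2 and 3, respectively. The next observation shows that the upper bound needs nonsymmetric gains.

**Proposition 1.** *Suppose a local law makes $A_G$ symmetric, as a real matrix, for the complete graph $K_n$ and for every graph obtained from $K_n$ by deleting one edge. Then $A_{K_n}=0$.*

*Proof.* Delete the edge $\{i,l\}$. An agent $j\notin\{i,l\}$ keeps its neighbor set, and hence its gain $B_{ji}$. By symmetry, $B_{ij}$ is unchanged too. Subtracting the two instances of (2) for agent $i$ gives $B_{il}(w(z_l-z_i))=0$ for all $w$. Thus $B_{il}=0$ on $K_n$. ∎

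## III. Formation Control under Arbitrary Link Losses

In this section sensing may be directed: $j\in\mathcal N_i$ need not imply $i\in\mathcal N_j$.

### A. Control Gain Design

The only offline computation is a minimization in three real variables. It depends on the formation alone. The following lemma is a special case of [12], [13], and we include a proof for completeness.

**Lemma 1.** *After translating and rescaling $z$, the weights $\mu_i=1/(1+|z_i|^2)$ and the unit vectors $v_i=\sqrt{\mu_i}\,(1,\bar z_i)^\top\in\mathbb C^2$ satisfy*
$$\sum_i v_iv_i^*=\frac n2I.\tag{3}$$

*Proof.* For $c\in\mathbb C$ and $h>0$, let
$$\Psi(c,h)=\sum_i\log\frac{h^2+|z_i-c|^2}{h}.$$
Each term is at least $\log h$ and at least $\log(2|z_i-c|)$. Hence $\Psi\to\infty$ when $h\to\infty$ or $|c|\to\infty$. Let $\delta$ be half the smallest distance between the $z_i$. At most one $z_i$ is closer than $\delta$ to $c$, so $\Psi\ge\log h+(n-1)\log(\delta^2/h)$. This tends to infinity as $h\to0$.

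Therefore $\Psi$ has a minimizer $(c,h)$. Replace $z_i$ by $(z_i-c)/h$. Stationarity in $c$ and $h$ gives $\sum\mu_iz_i=0$ and $\sum\mu_i=n/2$. Then $\sum\mu_i|z_i|^2=\sum(1-\mu_i)=n/2$, which proves (3). ∎

### B. Control Strategy

Fix nominal weights $T_{ij}\ge0$. In this section $T_{ij}=1/n$; Section V-A uses another choice. Put $t_{ij}=T_{ij}$ for $j\in\mathcal N_i\cup\{i\}$, and $t_{ij}=0$ otherwise. Agent $i$ fits a copy of the formation to the agents it senses and moves toward its own place in that copy:
$$u_i=\alpha_i+\beta_iz_i-q_i,\qquad(\alpha_i,\beta_i)=\arg\min_{\alpha,\beta}\sum_jt_{ij}\mu_j|q_j-\alpha-\beta z_j|^2.\tag{4}$$
If the minimizer is not unique, set $u_i=0$. This case does not occur in our convergence theorems.

For a fixed $i$, let $\omega_j=t_{ij}\mu_j$ and $c_i=\sum_j\omega_jz_j/\sum_j\omega_j$. Solving the least-squares problem gives $u_i=\sum_{j\in\mathcal N_i}a_{ij}(q_j-q_i)$, where
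$$a_{ij}=\omega_j\left(\frac1{\sum_l\omega_l}+\frac{(z_i-c_i)\overline{(z_j-c_i)}}{\sum_l\omega_l|z_l-c_i|^2}\right).$$
The fit is exact on $\mathcal F$, so (4) is a local law of BCB form.

For the analysis, put $x_i=\sqrt{\mu_i}\,q_i$ and $M_i=\sum_jt_{ij}v_jv_j^*$. Define matrices $P$ and $\Pi$ by
$$P_{ij}=t_{ij}\,v_i^*M_i^{-1}v_j,\qquad\Pi_{ij}=\frac2n\,v_i^*v_j.$$
In these coordinates $\mathcal F=\{(v_i^*\theta)_i:\theta\in\mathbb C^2\}$. By (3), $\Pi$ is the orthogonal projection onto this space. The closed loop is $\dot x=-x+Px$, and $P\Pi=\Pi$. With the weighted formation error $e=(I-\Pi)x$ and $\Delta=P-\Pi$, we obtain
$$\dot x=-e+\Delta e.\tag{5}$$

### C. Convergence and Robustness to Heading Errors

We say that the agents have *heading errors up to $\eta$* if each $u_i$ is rotated by a piecewise constant angle $\phi_i(t)\in[-\eta,\eta]$. Here $0\le\eta<\pi/2$, and $\eta=0$ is the unperturbed case.

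**Theorem 2.** *Let $f<n/6$, so that $\gamma:=\sqrt{4f/(n-2f)}<1$. Suppose that at each instant every agent senses all but at most $f$ of the others, and that heading errors are at most $\eta$ with $\cos\eta>\gamma$. Under (4) with $T_{ij}=1/n$,*
$$\|e(t)\|\le \exp\big(-(\cos\eta-\gamma)t\big)\,\|e(0)\|,\tag{6}$$
*and $q(t)$ converges to a point $\alpha\mathbf 1+\beta z$. For each fixed history of graphs and heading errors, $\beta\ne0$ for all initial states outside a complex hyperplane.*

The proof rests on a lemma that we will use again in Section V.

**Lemma 2.** *For any weights $T$, the conclusions of Theorem 2 hold whenever the $M_i$ are invertible and $\|\Delta\|\le\gamma<\cos\eta$ at all times.*

*Proof.* We have $\dot x=\Theta(-e+\Delta e)$, where $\Theta$ is the diagonal unitary matrix of heading errors. Since $e^*(I-\Pi)=e^*$,
$$\frac12\frac{d}{dt}\|e\|^2=\operatorname{Re}\,e^*\Theta(-e+\Delta e)\le-(\cos\eta-\gamma)\|e\|^2.$$
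This gives (6). Hence $\dot x$ decays exponentially, and $q(t)$ has a limit in $\mathcal F$. The limiting $\beta$ is a complex-linear function of $q(0)$, and it equals $1$ for $q(0)=z$. ∎

*Proof of Theorem 2.* Let $K_i=nM_i=\sum_{j\in\mathcal N_i\cup\{i\}}v_jv_j^*$. By (3), $K_i\succeq(n/2-f)I$. Direct substitution gives
$$\sum_j|P_{ij}|^2=v_i^*K_i^{-1}v_i,\qquad\sum_jP_{ij}\overline{\Pi_{ij}}=\sum_j|\Pi_{ij}|^2=\frac2n.$$
Therefore
$$\sum_j|\Delta_{ij}|^2=v_i^*K_i^{-1}v_i-\frac2n\le\frac2{n-2f}-\frac2n=\frac{\gamma^2}{n}.$$
Summing over $i$ shows that the Frobenius norm of $\Delta$ is at most $\gamma$. Lemma 2 now applies. ∎

In a $\lfloor5n/6\rfloor$-connected graph, each agent misses at most $n-1-\lfloor5n/6\rfloor<n/6$ others. This proves the upper bound in Theorem 1.

**Example 1.** Take any formation of $60$ agents, and let each agent lose sight of any five others at each instant. Then $\gamma=\sqrt{0.4}$. Without heading errors, $\|e\|$ decays at rate at least $0.36$. Convergence persists under heading errors up to $50^\circ$.

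## IV. Necessity of Linear Connectivity

All graphs in this section are undirected.

**Theorem 3.** *Let $k$ be an integer with $1\le k\le n/125000$. For every local law there is a switching signal, taking values in the $k$-connected graphs, under which $\operatorname{dist}(q(t),\mathcal F)\not\to0$ for almost every initial state.*

We divide the team into three regions and place each region on a different copy of the formation. An agent that senses only its own region then stays still, whatever its gains. We join the regions by a large matching. Each matched agent feels a pull from its partner, but the pull depends on which agents of its own region it senses. Varying these neighbors will make all pulls cancel on average.

Four lemmas prepare the proof.

### A. Reduction to an Inequality

The first lemma is a form of the standard averaging argument for switched systems [16].

**Lemma 3.** *Let $\mathcal A$ be a finite set of real square matrices, $\mathcal L$ a subspace, and $q^\circ\notin\mathcal L$. Suppose that for every $y$ some $A\in\mathcal A$ satisfies $\langle y,Aq^\circ\rangle\ge0$. Then, for some switching signal in $\mathcal A$, the initial states with $\operatorname{dist}(q(t),\mathcal L)\to0$ form a proper subspace.*

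*Proof.* By the separation theorem, $0$ is in the convex hull of the vectors $Aq^\circ$. Thus some convex combination $\bar A$ of $\mathcal A$ satisfies $\bar Aq^\circ=0$.

Let $L=\max_{A\in\mathcal A}\|A\|$. By the Lie product formula, $\exp(\bar A)$ is a limit of transition matrices of switching signals of duration one. For each integer $t\ge0$, choose a signal on $[t,t+1)$ whose transition matrix $\Phi_t$ satisfies
$$\|\Phi_tq^\circ-q^\circ\|\le2^{-t}\exp(-2L(t+1)).$$
Put $U_t=\Phi_{t-1}\cdots\Phi_0$ and $p_t=U_t^{-1}q^\circ$. Since $\|U_t^{\pm1}\|\le\exp(Lt)$,
$$\|p_{t+1}-p_t\|=\|U_{t+1}^{-1}(q^\circ-\Phi_tq^\circ)\|\le2^{-t}\exp(-L(t+1)).$$
So $p_t$ has a limit $p$, and $\|U_tp-q^\circ\|\le2^{1-t}$. The solution starting at $p$ therefore does not approach $\mathcal L$. The initial states whose solutions do approach $\mathcal L$ form a subspace, and this subspace omits $p$. ∎

### B. Blocking Arcs

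Fix a local law. Let $i\ne j$, let $H\subseteq\mathcal V\setminus\{i,j\}$ have at least $k$ elements, and let $w\ne0$. Define the *blocking arc*
$$I(i,j,H,w)=\Big\{y\in\mathbb S:\ \big\langle y,\,B_{ij}^{H'\cup\{j\}}\big(w(z_j-z_i)\big)\big\rangle<0\ \text{ for all }H'\subseteq H,\ |H'|=k\Big\}.$$
Each condition defines an open half-circle or the empty set. Hence $I$ is empty or an open arc of length at most $\pi$. It depends on $w$ only through $w/|w|$.

Orient arcs counterclockwise. Let $\hat I$ be $I$ together with its initial endpoint, with $\hat I=\emptyset$ if $I=\emptyset$.

**Lemma 4.** *Let $W\subseteq\mathcal V\setminus\{i\}$ with $|W|>k$, and fix $y\in\mathbb S$ and $w\ne0$. At most $k$ agents $j\in W$ satisfy $y\in\hat I(i,j,W\setminus\{j\},w)$.*

*Proof.* Suppose $S$ is a set of $k+1$ such agents. After a small counterclockwise rotation, $y$ lies in all $k+1$ open arcs. For each $j\in S$, take $H'=S\setminus\{j\}$ in the definition. This gives $\langle y,B^S_{ij}(w(z_j-z_i))\rangle<0$. Summing over $j\in S$ contradicts (2). ∎

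### C. Construction of the Configuration

**Lemma 5.** *Let $N\ge2$ and $n\ge26N$. After translating and rescaling $z$, there are sets $X,Y\subset\mathcal V$ of size $N$ with $|z_j|\le1$ on $X$ and $|z_j|>3$ on $Y$.*

*Proof.* Normalize so that the unit disc is a smallest closed disc containing at least $N$ of the points. The square $[-3,3]^2$ is a union of $25$ squares of side $6/5$. Each lies in a disc of radius less than $1$, so it contains fewer than $N$ points. At least $N$ points therefore lie outside $[-3,3]^2$. ∎

Set $m=517k$ and $N=9m$. Then $26N=120978k\le n$, so Lemma 5 applies. We use its normalization for the rest of this section and make the following random construction.

1. Partition $X$ uniformly at random into nine sets $X_{rs}$ of size $m$, indexed by $r,s\in\{1,2,3\}$. Independently partition $Y$ into sets $Y_{rs}$ in the same way.

2. Let *region* $\mathcal V_r$ be the union over $s$ of $X_{rs}\cup Y_{rs}$. Add all agents outside $X\cup Y$ to $\mathcal V_1$.

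3. Call the six sets $X_{rr},Y_{rr}$ *classes*, and call their members *gates*. For gates $i\in\mathcal V_r$ and $j\in\mathcal V_s$ with $r\ne s$, define the *pool* $H_{ij}$ to be $X_{rs}$ if $j\in X$, and $Y_{rs}$ if $j\in Y$. This pool lies in the region of $i$ and contains no gates.

4. Let $a_r,b_r$ be independent standard circular complex Gaussians, independent of the partitions. Put
$$\theta_r(\zeta)=\sqrt3\,a_r+b_r\zeta,\qquad q_i^\circ=\theta_r(z_i)\quad\text{for }i\in\mathcal V_r.$$

For gates $i\in\mathcal V_r$ and $j\in\mathcal V_s$ with $r\ne s$, define
$$w_{ij}=\frac{\theta_s(z_j)-\theta_r(z_j)}{z_j-z_i},\qquad I_{ij}=I(i,j,H_{ij},w_{ij}).$$
Almost surely all $w_{ij}$ are nonzero and the $\theta_r$ are distinct. In that case $q^\circ\notin\mathcal F$.

Suppose $i$ has neighbor set $S=H'\cup\{j\}$ with $H'\subseteq H_{ij}$. Then $q_l^\circ-q_i^\circ=b_r(z_l-z_i)$ for $l\in H'$, and $q_j^\circ-q_i^\circ=(b_r+w_{ij})(z_j-z_i)$. By (2), the velocity of $i$ at $q^\circ$ is
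$$u_i=B^S_{ij}\big(w_{ij}(z_j-z_i)\big).\tag{7}$$

A *conflict* consists of a gate $i$ and an unordered pair of gates $\{j,l\}$, taken from two different classes outside the region of $i$, such that $I_{ij}\cap I_{il}\ne\emptyset$.

**Lemma 6.** *The expected number of conflicts is at most $1008km^2$.*

*Proof.* Fix a class in region $r$ and two different classes outside that region. Draw $i,j,l$ uniformly from these three classes, respectively. Say $j\in\mathcal V_s$ and $l\in\mathcal V_{s'}$. We bound the probability that $I_{ij}$ and $I_{il}$ meet.

*Step 1: The directions of $w_{ij}$ and $w_{il}$ can be made independent.* Condition on the partitions and on $i,j,l$. The variables $\theta_s(z_j)-\theta_r(z_j)$ and $\theta_{s'}(z_l)-\theta_r(z_l)$ are jointly circular Gaussian. Let $\rho$ be the modulus of their correlation.

If $s\ne s'$, they share only $\theta_r$, and $\rho\le1/2$. If $s=s'$, we may assume $j\in X$ and $l\in Y$. Write $\tan\psi_j=|z_j|/\sqrt3$ and $\tan\psi_l=|z_l|/\sqrt3$, so that $0\le\psi_j\le\pi/6$ and $\pi/3<\psi_l<\pi/2$. Then
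$$\rho\le\frac{3+|z_j||z_l|}{\sqrt{(3+|z_j|^2)(3+|z_l|^2)}}=\cos(\psi_l-\psi_j)\le\frac{\sqrt3}2.$$

After normalization to unit variance, the covariance matrix has eigenvalues $1\pm\rho$. The joint density at $\xi\in\mathbb C^2$ is therefore at most
$$\frac{1}{\pi^2(1-\rho^2)}\exp\Big(-\frac{\|\xi\|^2}{1+\rho}\Big).$$
This equals $(1+\rho)/(1-\rho)<14$ times the density of two independent circular Gaussians. At the cost of a factor $14$, we may thus replace the directions of $w_{ij}$ and $w_{il}$ by uniform points $w,w'\in\mathbb S$, independent of each other and of everything else.

*Step 2: With independent directions, the arcs rarely meet.* Put $I=I(i,j,H_{ij},w)$ and $I'=I(i,l,H_{il},w')$. If the arcs meet, move clockwise from a common point until an initial endpoint is reached. This shows that the initial endpoint of $I'$ lies in $\hat I$, or that of $I$ lies in $\hat I'$.

To bound the first event, condition on $i,l,H_{il},w,w'$ and on the unordered set $W=H_{ij}\cup\{j\}$. These data determine $I'$. Because $j$ and $l$ belong to different classes, $W$ is disjoint from $H_{il}\cup\{i,l\}$. Also, $W$ lies within $X$ or within $Y$. Permuting the elements of $W$ therefore preserves both the distribution and the conditioning. Hence $j$ is conditionally uniform on the $m+1$ elements of $W$.

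By Lemma 4, the first event has probability at most $k/(m+1)$. The second event is symmetric.

The probability of a conflict is consequently at most $28k/m$. There are $6m\cdot\binom42m^2=36m^3$ candidates, which gives the bound. ∎

### D. Construction of the Sensing Graphs

*Proof of Theorem 3.* Fix an outcome of the construction with at most $1008km^2$ conflicts, all $w_{ij}\ne0$, and $q^\circ\notin\mathcal F$. By Lemma 3, it suffices to find, for each $y\in\mathbb C^n$, a $k$-connected graph $G$ with $\langle y,A_Gq^\circ\rangle\ge0$.

*Step 1: Count the blocked pairs.* For gates $i,j$ in different regions, say that $i$ *blocks* $j$ if $y_i\ne0$ and $y_i/|y_i|\in I_{ij}$. If $i$ does not block $j$, then by (7) there is a set $H'\subseteq H_{ij}$ of size $k$ such that
$$\mathcal N_i=H'\cup\{j\}\quad\Longrightarrow\quad\langle y_i,u_i\rangle\ge0.\tag{8}$$

Suppose $i$ blocks $n_1,\dots,n_4$ gates in the four classes outside its region. Bonferroni's inequality for independent events of probabilities $n_a/m$ gives
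$$\sum_an_a\le m+\frac1m\sum_{a<b}n_an_b.$$
Two blocked gates in different classes form a conflict with $i$. Summing over the $6m$ gates, the number of ordered pairs $(i,j)$ in which $i$ blocks $j$ is at most $6m^2+1008km$.

*Step 2: Choose a matching.* Call two gates in different regions a *free pair* if neither blocks the other. For each region, $2m\cdot4m=8m^2$ pairs of gates have exactly one member in that region. The number of these that are free is at least
$$2m^2-1008km=26km.$$

For each region in turn, greedily choose $k$ such free pairs, disjoint from all pairs already chosen. This is possible because fewer than $6k$ gates have been used at any stage, and they belong to fewer than $24km$ pairs. We obtain a matching of free pairs with at least $k$ edges leaving each region.

*Step 3: Define the graph.* Let $G$ have the following edges:

- the edges of the matching;
- for each matched gate $i$ with partner $j$, the edges from $i$ to a set $H'\subseteq H_{ij}$ chosen as in (8);
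- all edges between unmatched agents of the same region.

Pools contain no gates, so a matched gate has exactly the neighbor set in (8). An unmatched agent senses only its own region, and its velocity at $q^\circ$ is zero by (2). Hence $\langle y,A_Gq^\circ\rangle\ge0$.

*Step 4: Check connectivity.* Delete fewer than $k$ vertices. In each region, the remaining unmatched agents form a nonempty clique, and each remaining matched gate keeps a neighbor in this clique. So every region stays connected. Every region also keeps a matching edge to another region. As there are three regions, the remaining graph is connected. Thus $G$ is $k$-connected. ∎

This completes the proof of Theorem 1.

**Remark 1.** The proof assumes no symmetry, no bound on the gains, and no particular form of Lyapunov function. It does use arbitrarily fast switching. It does not show that some fixed $k$-connected graph is unstable.

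## V. Extensions and Variations

### A. Sparse Nominal Topologies

Theorem 3 concerns the family of all $k$-connected graphs. If a nominal graph can be chosen in advance, sparse sensing suffices. The graph constructed here may contain long-range links.

**Theorem 4.** *For every formation and every integer $1\le f\le n/100$, there are an undirected graph $G_0$ of maximum degree at most $20000f$ and weights $T$ with the following property. If at each instant every agent senses all but at most $f$ of its $G_0$-neighbors, then (4) satisfies the conclusions of Theorem 2 with $\gamma=4/5$, for any $\eta$ with $\cos\eta>4/5$.*

The degree is optimal up to a constant factor, since an agent of degree at most $f$ could be isolated. The proof uses two published results.

- In a $d$-dimensional real normed space, vectors of norm at most $1$ that sum to zero can be ordered so that every partial sum has norm at most $d$ [14].
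- For $d\ge3$ and every $n$, there is a $d$-regular bipartite multigraph with $n$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$ [15].

*Proof.* Use the normalization of Lemma 1. The matrices $2v_jv_j^*-I$ have operator norm $1$ and sum to zero. They lie in the three-dimensional space of traceless Hermitian matrices. By [14], we can order the agents so that the sum over any cyclic interval has norm at most $6$.

Let $b=100f$, and let $R$ be the circulant matrix that averages $b$ consecutive entries in this order. Let $E$ be the biadjacency matrix from [15] with $d=100$, divided by $100$. Let $J$ have all entries $1/n$. Then $T=ER$ is doubly stochastic, and
$$\|T-J\|=\|(E-J)R\|<\frac15,\qquad T_{ij}\le\frac1b,\qquad\Big\|\sum_jT_{ij}(2v_jv_j^*-I)\Big\|\le\frac6b.$$
Each row and column of $T$ has at most $100b$ nonzero entries. Join $i\ne j$ in $G_0$ when $T_{ij}+T_{ji}>0$. The degree is then at most $200b=20000f$.

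Under the permitted losses, $\sum_j(T_{ij}-t_{ij})\le f/b=0.01$. Hence $\|2M_i-I\|\le0.08$, and $\|M_i^{-1}-2I\|\le0.16/0.92<0.18$. Decompose
$$\Delta_{ij}=2(T-J)_{ij}\,v_i^*v_j\;-\;2(T_{ij}-t_{ij})\,v_i^*v_j\;+\;t_{ij}\,v_i^*(M_i^{-1}-2I)v_j.$$

The first matrix equals $2D^*((T-J)\otimes I_2)D$, where $D:x\mapsto(x_jv_j)_j$ is an isometry. Its norm is at most $0.4$. For the other two, recall that the spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. This gives the bounds $\sqrt{0.02\cdot2}=0.2$ and $0.18$. Thus $\|\Delta\|<4/5$, and Lemma 2 applies. ∎

### B. Lower Bound under Heading Errors

Tolerance of rotated control vectors is a central feature of [1]. Requiring it together with switching gives a lower bound that applies to teams of moderate size.

**Theorem 5.** *Let $0<\eta<\pi/2$, and let $k$ be an integer with $1\le k\le\eta n/35$. For every local law there is a history of $k$-connected graphs and of heading errors up to $\eta$ under which $\operatorname{dist}(q(t),\mathcal F)\not\to0$ for almost every initial state.*

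*Proof.* Put $m=\lceil4\pi k/\eta\rceil$. Then $4k+2m\le11\pi k/\eta\le n$. Choose uniformly at random $2k$ ordered pairs $(i,j)$ and two $m$-element sets $H_1,H_2$, with no agent used twice. Let $\mathcal V_2$ consist of $H_2$ and the second members of the pairs, and let $\mathcal V_1$ contain all other agents. Draw $d$ independently and uniformly from $\mathbb S$. Set $q_l^\circ=z_l$ on $\mathcal V_1$ and $q_l^\circ=z_l+d$ on $\mathcal V_2$.

For a pair $(i,j)$, let $w=d/(z_j-z_i)$. Formula (7) holds at both ends with this $w$, and the corresponding arcs are $I(i,j,H_1,w)$ and $I(j,i,H_2,w)$. The direction of $w$ is uniform and independent of the chosen agents.

Given $i$, this direction, and the set $H_1\cup\{j\}$, the agent $j$ is uniform on that set. By Lemma 4, the first arc contains any fixed point with probability at most $k/(m+1)$. Its expected length is therefore less than $\eta/2$, so its length exceeds $2\eta$ with probability less than $1/4$. The second arc obeys the same bound. Some outcome thus has $k$ pairs for which both arcs have length at most $2\eta$. Fix this outcome and use these pairs as the matching.

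Let $y\in\mathbb C^n$. For a matched agent $l$ with $y_l\ne0$, the two rotations of $y_l/|y_l|$ by $\pm\eta$ cannot both lie in its open arc. So some $k$ neighbors in its pool and some heading error $\pm\eta$ make $\langle y_l,\dot q_l\rangle\ge0$. If $y_l=0$, any choice works.

Complete the graph with a clique on the unmatched agents of each region. It is $k$-connected as in Section IV-D, and unmatched agents have zero velocity. Apply Lemma 3 to the finite family of closed-loop matrices with heading errors in $\{-\eta,\eta\}$. ∎

### C. Agents with Higher-Order Dynamics

Suppose $q_i^{(p)}=u_i$ with $p\ge2$, and that each agent measures its own derivatives, as in one of the variants in [1, Sec. IV]. With the gains $a_{ij}$ of Section III, use
$$u_i=\sum_{j\in\mathcal N_i}a_{ij}(q_j-q_i)-\sum_{l=1}^{p-1}\binom pl q_i^{(l)}.\tag{9}$$

**Corollary 1.** *Under the sensing assumptions of Theorem 2 or Theorem 4, and without heading errors, (9) makes $q(t)$ converge exponentially to a point of $\mathcal F$. Conversely, Theorem 3 holds for these agents under any control consisting of a local law plus linear feedback of the derivatives.*

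*Proof.* Let $\partial=d/dt$, and take $\gamma\in(0,1)$ with $\|\Delta\|\le\gamma$. The closed loop is $(\partial+1)^px=\Pi x+\Delta e$. Put $e_l=(\partial+1)^le$ for $0\le l<p$. Then
$$\dot e_l=-e_l+e_{l+1}\quad(l<p-1),\qquad\dot e_{p-1}=-e_{p-1}+(I-\Pi)\Delta e_0.$$
Let $\rho=\gamma^{1/p}$, $s_l=\rho^{-l}\|e_l\|$, and $V=\sum_ls_l^2$. With indices taken modulo $p$,
$$\tfrac12\dot V\le-V+\rho\sum_ls_ls_{l+1}\le-(1-\rho)V.$$
So $e$ decays exponentially.

The remaining component satisfies $((\partial+1)^p-1)\Pi x=\Pi\Delta e$. The roots of $((s+1)^p-1)/s$ are $\omega-1$ with $\omega^p=1$ and $\omega\ne1$, and they have negative real parts. Hence $\Pi\dot x$ decays exponentially and $x$ converges.

For the converse, the derivative terms vanish at the state $(q^\circ,0,\dots,0)$. Apply Lemma 3 at this state with the graphs of Section IV-D, taking $\mathcal L$ to be the set of states with $q\in\mathcal F$. ∎

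### D. Nonlinear Laws and Leaders

**Corollary 2.** *Let $1\le k\le n/125000$, and let $\dot q_i=g_i^{\mathcal N_i}\big((q_j-q_i)_{j\in\mathcal N_i}\big)$. Suppose these controls are continuously differentiable near $q=z$ and vanish on $\mathcal F$ near $z$. Then, for some switching signal among $k$-connected graphs, there are no constants $C,\lambda>0$ such that*
$$\operatorname{dist}(q(t),\mathcal F)\le C\exp(-\lambda t)\operatorname{dist}(q(0),\mathcal F)$$
*for all $t\ge0$ and all $q(0)$ near $z$.*

*Proof.* The linearization at $z$ has the form (1). Differentiating along $(1+\varepsilon w)z\in\mathcal F$ gives (2). Take the signal that Theorem 3 provides for this linear law.

Suppose the estimate held. Fix $t$, set $q(0)=z+\varepsilon\xi$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The linearization would then satisfy the same estimate for every $\xi$, contradicting Theorem 3. ∎

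**Remark 2.** A minority of better-informed agents does not remove the obstruction. Suppose $n'\ge125000k$ agents obey (1) and (2). Let the others apply arbitrary linear feedback to the errors $q_j-z_j$ of themselves and their current neighbors. This includes leaders with global positioning.

Choose $X$ and $Y$ among the $n'$ ordinary agents, and use the error vector with entries $\theta_r(z_i)-\theta_1(z_i)$ on $\mathcal V_r$. The informed agents are unmatched members of $\mathcal V_1$ and see only zero errors. The proof of Theorem 3 then applies unchanged in error coordinates.

## VI. Concluding Remarks and Future Work

For memoryless linear control of a scale-free planar formation, with gains set by each agent's current neighbors, the least $k$ that permits joint stabilization of all $k$-connected graphs is of order $n$. This holds for every formation of distinct points. A weighted least-squares law attains that order, and the same law works on sparse graphs designed in advance.

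The best constant in Theorem 1 remains open. The lower bound also does not cover a prescribed dwell time, controllers with memory, nonsmooth laws, or laws in which every agent enforces desired distances. It would be useful to know which of these changes permits global convergence on all graphs of some constant connectivity.

## References

[1] K. Fathian, S. Safaoui, T. H. Summers, and N. R. Gans, "Robust distributed planar formation control for higher-order holonomic and nonholonomic agents," arXiv:1807.11058.

[2] Z. Lin, L. Wang, Z. Han, and M. Fu, "Distributed formation control of multi-agent systems using complex Laplacian," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] Z. Lin, L. Wang, Z. Han, and M. Fu, "A graph Laplacian approach to coordinate-free formation stabilization for directed networks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] K. Fathian, D. I. Rachinskii, T. H. Summers, M. W. Spong, and N. R. Gans, "Distributed formation control under arbitrarily changing topology," in *Proc. American Control Conf.*, 2017.

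[5] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[6] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[7] J. Zhao, Y. Wu, and H. García de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595, 2026.

[8] J. Bautista Villar, J. Zhao, N. Ryzhov Rando, and H. García de Marina, "Planar formation control on trees is convex in lifted coordinates," arXiv:2612.21932, 2026.

[9] M.-A. Belabbas, "Decentralized formation control part II: Algebraic aspects of information flow and singularities," arXiv:1101.2421, 2011.

[10] M. Aranda, G. López-Nicolás, C. Sagüés, and M. M. Zavlanos, "Coordinate-free formation stabilization based on relative position measurements," *Automatica*, vol. 57, 2015.

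[11] Z. Li and R. T. Rajan, "Geometry-aware edge-state tracking for resilient affine formation control," arXiv:2407.03911, 2024.

[12] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[13] A. Douady and C. J. Earle, "Conformally natural extension of homeomorphisms of the circle," *Acta Math.*, vol. 157, 1986.

[14] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz constant," *Funct. Anal. Appl.*, vol. 14, 1980.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *SIAM J. Comput.*, vol. 47, 2018.

[16] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.
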